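# The Exact Memory Cost of Estimating High Similarities in Streaming Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Near-duplicate detection relies on estimating Jaccard similarities $J$ close to 1 from small sketches. For sets streamed from a universe of size $N$, MaxLogHash (Wang et al., KDD 2019) has variance about $(1-J)(J+0.3864)/k$ and uses about $k\log_2\log_2N$ bits. In the same model we give a sketch, *SlidingTower*, with mean squared error at most $(2+o(1))(1-J)\max(1-J,\delta)/k$. It uses $(\frac12+o(1))k\log_2(1/\delta)+O(\log\log N)$ bits, as $k\to\infty$ and $\delta\to0$.

We prove that no sketch has a better leading constant: relative error $\varepsilon$ on all distances $1-J\ge\delta$ costs $(1+o(1))\varepsilon^{-2}\log_2(1/\delta)$ bits. We also determine the optimal exponent of the failure probability among consistent estimators. A streaming sketch must pay these costs even when the distance is promised to be of order $\delta$. The lower bounds come from a divergence inequality for reversible Markov chains.

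**Keywords:** streaming algorithms; sketch; Jaccard similarity; lower bounds

## 1 Introduction

Many systems keep one growing set per user, such as the pages the user has visited, and search for users whose sets nearly coincide. The sets are too large to store, so each is replaced by a sketch that is updated as items arrive.

The usual measure of resemblance is the Jaccard similarity $J=|A\cap B|/|A\cup B|$. Ranking near-duplicates means telling $J=0.99$ from $J=0.995$. What matters is therefore the *relative* error in the distance $d=1-J$.

MinHash [3] estimates $J$ with variance $Jd/k$ from $k$ words. Its compressed forms, $b$-bit MinHash [4] and Odd Sketch [5], cannot be updated. Wang et al. [1, 2] introduced MaxLogHash, which can be updated and has variance of order $d/k$ with registers of about $\log_2\log_2N$ bits. HyperMinHash [6] and SetSketch [7] also have variance of this order. These methods need on the order of $\varepsilon^{-2}/\delta$ registers for relative error $\varepsilon$ at distance $\delta$.

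Linear sketches [9, 10] avoid the factor $1/\delta$, but pay a factor $\log N$. The fingerprints of Bachrach and Porat [8] pay only $\log(1/\delta)$, but are tuned to one distance scale.

In this paper we determine the optimal trade-off, including its leading constant. Write $L=\log_2(1/\delta)$. Under the conditions on $N$ stated in Section 5, we prove the following.

1. **Mean squared error.** Relative root mean squared error $\varepsilon\to0$ on all $d\ge\delta$ takes exactly $(1+o(1))\,\varepsilon^{-2}L$ bits.
2. **Failure probability.** For fixed $\varepsilon\in(0,1)$, a consistent estimator whose relative error exceeds $\varepsilon$ with probability at most $\beta\to0$ takes exactly
$$(1+o(1))\,\frac{L\ln(1/\beta)}{\varepsilon-\ln(1+\varepsilon)}\ \text{ bits}.$$
3. **The cost of streaming.** For streaming sketches, both lower bounds hold even if $d$ is promised to be of order $\delta$. Odd Sketch handles that case for static sets with no factor $L$, so no streaming sketch can match it.

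Section 2 fixes the model, and Section 3 recalls earlier methods and tools. Section 4 builds and analyzes SlidingTower. Section 5 proves the lower bounds, and Section 6 compares the methods. Sections 7 and 8 discuss related work and open questions.

## 2 Problem Formulation

We use the model of [1]. Items come from a universe of size $N\ge4$. Each set arrives in a fixed but arbitrary order, with no repeated item and with its final size unknown. Fully random hash functions are shared by all sets and are not charged to memory.

An *$m$-bit streaming sketch* has at most $2^m$ states and processes one item at a time. A *static sketch* may be any randomized function of the whole set.

For non-empty sets $A,B$, let $D=|A\triangle B|$ and $S=|A|+|B|$. With $g(z)=2z/(1+z)$, we have
$$d=g(D/S),\qquad \frac{g(z')}{g(z)}-1=\frac{z'/z-1}{1+z'}\quad(z>0,\ z'\ge0).\tag{1}$$

An estimator computes $\hat d=1-\hat J$ from the two sketches. We consider two guarantees for a pair of streams:
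$$\mathbb E(\hat d-d)^2\le\varepsilon^2d^2,\tag{MSE}$$
$$P(|\hat d-d|>\varepsilon d)\le\beta.\tag{Tail}$$
Neither requires unbiasedness. A sequence of estimators is *consistent* if $\hat d/d\to1$ in probability, uniformly over the pairs on which the guarantee is required.

Throughout, $0<\delta\le1/2$ and
$$L=\log_2(1/\delta),\qquad \phi(z)=z-1-\ln z.$$
We write $\|Y\|=(\mathbb EY^2)^{1/2}$. The divergence $\mathrm{KL}$ uses natural logarithms.

## 3 Preliminaries

### 3.1 MaxLogHash

Each of the $k$ registers of MaxLogHash holds the largest geometric hash value seen, together with a bit recording whether that value occurred only once. Theorem 2 of [1] gives its error. The bias is $(1-\alpha_n/0.7213)\,d$, where $\alpha_n\approx0.7213$ depends only on $n=|A\cup B|$. The variance is approximately
$$\frac{(1-J)(J+0.3864)}{k}.\tag{2}$$

### 3.2 Linear Sketches

A *symmetric Poisson* variable of rate $\mu$ is a sum of $\mathrm{Poisson}(\mu)$ independent uniform signs, which we call *steps*. Such a variable $Z$ satisfies
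$$\mathbb EZ^2=\mu,\qquad \mathbb Ee^{i\theta Z}=e^{-\mu(1-\cos\theta)}.\tag{3}$$
Rates add under independent sums and differences. D. Wang's SymmetricPoissonTower [11] keeps sums of such hash values at geometrically spaced rates. Each sum is a subsampled version of an AMS counter [9].

### 3.3 Approximate Counting and Tail Bounds

A Morris counter [14] with parameter $a>0$ starts at $\chi=0$. For each item it increments $\chi$ with probability $(1+a)^{-\chi}$. After $n$ items, the estimate $\hat n=((1+a)^\chi-1)/a$ has mean $n$ and variance $an(n-1)/2$. The estimate never decreases, and it equals 1 after the first item.

For a sum $\Sigma$ of independent $[0,1]$-valued variables with $\mathbb E\Sigma=\mu$, we use the Chernoff bounds
$$P(\Sigma\ge y)\le(e\mu/y)^y,\qquad P(\Sigma\le2\mu/3)\le e^{-\mu/18}.\tag{4}$$

### 3.4 Discussion

Only an $O(d)$ fraction of the registers of two MaxLogHash sketches differ, so most of the memory describes common items. In a linear sketch the common items cancel, but the sketch provides for every value of $D$ up to $N$. We will keep the cancellation and provide only for the values of $D$ between about $\delta|A|$ and $|A|$.

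## 4 Our Method

### 4.1 Basic Idea

**Observation 1.** If a counter sums hash values modulo $q$, then the difference between the counters of $A$ and $B$ depends only on $A\setminus B$ and $B\setminus A$.

**Observation 2.** A random walk takes about $q^2$ steps to wrap around modulo $q$. A $b$-bit counter therefore behaves like a Gaussian over almost $2b$ doublings of $D$. Estimating the variance of a Gaussian to relative error $\varepsilon$ takes $2\varepsilon^{-2}$ samples. This suggests a cost of $\varepsilon^{-2}$ bits per doubling.

**Observation 3.** As a set grows, counters with high sampling rates become permanently unnecessary. Counters with very low rates will be needed later, but almost all of them are still zero.

### 4.2 Data Structure

The parameters are $\delta$, a counter width $b\ge16$, a number of columns $K$, and a tolerance $\gamma\in(0,1/4]$. Put
$$q=2^b,\quad \kappa=1-\cos\frac{2\pi}q,\quad R=\frac{q^2}{20b^2},\quad \lambda_j=\frac1{\kappa R^j},\quad H=2+\Big\lceil\frac L{\log_2R}\Big\rceil.$$
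Since $8/q^2\le\kappa\le20/q^2$, we have
$$\kappa R\le b^{-2},\qquad \kappa R^2\ge4.\tag{5}$$

For each item $v$, level $j\in\mathbb Z$ and column $i\le K$, let $h_{j,i}(v)$ be an independent symmetric Poisson variable of rate $\lambda_j$. Define
$$C_A[j,i]=\sum_{v\in A}h_{j,i}(v)\bmod q.$$
Residues are always represented in $(-q/2,q/2]$.

Let $\ell=\lceil\log_2N\rceil+2$. The sketch of $A$ has three parts.

- **Size estimate.** A Morris counter with $a=\gamma^3/\ell$ uses its own coins and gives $\hat n_A$. Set $T_A=\lceil\log_R\hat n_A\rceil+2$.
- **Window.** The counters at levels $T_A-H,\dots,T_A$ are stored with $b$ bits each.
- **Buffer.** All higher levels share $2K+\lceil\log_2(2\ell/\gamma)\rceil$ bits and are written column by column. A counter of value $x$ at level $T_A+r$ is written as $|x|$ copies of an $(r+2)$-bit word. This word consists of a 1, the sign of $x$, and $r$ in unary. A 0 ends each column.

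### 4.3 Update Procedure

When an item $v$ arrives, we first update the Morris counter. If $T_A$ increases, we discard the levels below the new window and move the entering levels out of the buffer. We then add $h_{j,i}(v)$ to every retained counter. Almost surely only finitely many of these values are non-zero.

Since $T_A$ never decreases, every retained counter equals $C_A[j,i]$ exactly.

If $\hat n_A>2N$ or the buffer overflows, the sketch enters a permanent *failed* state. In the analysis, $\hat n_A$ and $C_A$ denote the values that would be obtained without these two limits.

**Theorem 1.** *The sketch always occupies at most*
$$\Big(1+O\Big(\frac{\log b}b\Big)\Big)\frac{KL}2+O\Big(Kb+\log\log N+\log\frac1\gamma\Big)$$
*bits. With probability at least $1-\gamma$, it does not fail and $|\hat n_A-|A||\le\gamma|A|$. Moreover, $\mathbb E(|A|/\hat n_A)^4=O(1)$.*

**Proof.** The window takes $bK(H+1)$ bits, and $\log_2R=2b-O(\log b)$. The Morris register is at most $\log_{1+a}(1+2N)$. Together with the buffer size, these facts give the memory bound.

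Apply Chebyshev's inequality at the final length and at each prefix length that is a power of two. With probability at least $1-\ell a/(2\gamma^2)=1-\gamma/2$, all these estimates have relative error at most $\gamma$. Fix such a run of the Morris counter. By monotonicity, the estimate after any $n$ items lies in $[n/4,2N]$. Hence $T_A$ takes at most $\ell$ values.

Consider one such value $T$, and the longest prefix on which $T_A=T$. This prefix has at most $4R^{T-2}$ items. By (5), the number $n_r$ of steps it produces at level $T+r$ is Poisson with mean at most $KR^{-r}$. The $n_r$ are independent.

While $T_A=T$, the buffer needs at most $K+\Sigma$ bits, where $\Sigma=\sum_{r\ge1}(r+2)n_r$. We have
$$\mathbb E2^\Sigma\le\exp\Big(K\sum_{r\ge1}R^{-r}2^{r+2}\Big)=e^{8K/(R-2)}\le2^K.$$
By Markov's inequality, the buffer overflows during this period with probability at most $\gamma/(2\ell)$. A union bound over $T$ proves the second claim.

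Finally, let $x\ge1$. By Chebyshev's inequality, a fresh Morris estimate exceeds $x$ after $\lceil2x\rceil$ items with probability at least $1/2$. The same holds from any starting state, because two counters can be coupled to move together once they meet. Splitting the stream into blocks of $\lceil2x\rceil\le3x$ items gives $P(|A|/\hat n_A\ge y)\le2^{-\lfloor y/3\rfloor}$. This bounds the fourth moment. $\square$

### 4.4 Jaccard Similarity Estimation

If either sketch has failed, we return $\hat d=0$. Otherwise let $T=\max(T_A,T_B)$ and $\hat S=\hat n_A+\hat n_B$. For every $j\ge T-H$, we can compute
$$Z_{j,i}=C_A[j,i]-C_B[j,i]\bmod q.$$
These are residues of independent symmetric Poisson variables of rates $\lambda_jD$. From $R^T\le R^3\hat S$, $R^H\ge R^2/\delta$ and (5), we get
$$\lambda_{T-H}\ge\frac{b^2}{\delta\hat S}.\tag{6}$$

We estimate $D$ by one of the two rules below and return $\hat d=\min(1,g(\hat D/\hat S))$. If $D>0$, then (1) gives
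$$|\hat d-d|\le d\,\big|\Theta\hat D/D-1\big|,\qquad\text{where }\Theta=S/\hat S.\tag{7}$$

**Rule I (for mean squared error).** Let $\eta=1/b$. Use $k$ *main* columns and $k'=\lceil\eta k\rceil$ *pilot* columns. Put
$$Y_{j,i}=1-\cos(2\pi Z_{j,i}/q).$$
A level is *saturated* if the pilot average of its $Y_{j,i}$ exceeds $\eta$. Let $j^*$ be the smallest $j\ge T-H$ such that no level $j'\ge j$ is saturated. With $\bar Y_j$ denoting the main average at level $j$, set
$$\hat D_j=-R^j\ln\big(1-\min(\bar Y_j,2\eta)\big),\qquad \hat D=\hat D_{j^*}.$$
Taking the logarithm of an average cosine follows Kane, Nelson and Woodruff [12].

**Rule II (for failure probability).** Fix constants $\xi>0$ and $C>1$. For each integer power $V$ of $1+\xi$, let $j$ be the level with $b\le\lambda_jV<bR$. Say that $V$ *passes* if the average over all $K$ columns of
$$W_i=\min\big(Z_{j,i}^2/(\lambda_jV),\,C\big)$$
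is at least 1. This test is available from the sketches when $\lambda_{T-H}V\ge b$. Let $\hat D$ be the largest available $V$ that passes, or 0 if there is none.

### 4.5 Error Analysis

The next theorem is our counterpart of Theorem 2 of [1].

**Theorem 2.** *Let $k\ge b^3$ and $\gamma=(bk)^{-4}$. SlidingTower with Rule I uses at most*
$$\Big(1+O\Big(\frac{\log b}b\Big)\Big)\frac{kL}2+O(kb+\log\log N)$$
*bits. For all non-empty sets $A,B$,*
$$\mathbb E(\hat J-J)^2\le\Big(2+O\Big(\frac1b\Big)\Big)\frac{(1-J)\max(1-J,\delta)}k.$$
*The implied constants are absolute.*

**Proof.** The memory bound follows from Theorem 1. If $D=0$, then $\hat d=0$, so assume $D>0$. Put $x_j=D/R^j$. Until the last step, we condition on both Morris counters, which fixes $T$ and $\hat S$.

*One level.* Write $x=x_j$. By (3) and the identity $1-\cos(4\pi/q)=2\kappa(2-\kappa)$, we have $\mathbb EY_{j,i}=1-e^{-x}$ and
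$$\operatorname{Var}Y_{j,i}=\frac{(1-e^{-2x})^2}2+\frac{e^{-(4-2\kappa)x}-e^{-4x}}2\le2x^2+\kappa x.$$
The map $y\mapsto-\ln(1-\min(y,2\eta))$ is $(1-2\eta)^{-1}$-Lipschitz. If $x\le2\eta$, it sends $\mathbb EY_{j,i}$ to $x$. Therefore
$$\mathbb E(\hat D_j/D-1)^2\le\frac{2+\kappa/x_j}{(1-2\eta)^2k}\qquad(x_j\le2\eta).\tag{8}$$
If $x_j>2\eta$, then $0\le\hat D_j\le4\eta R^j<2D$, so $|\hat D_j/D-1|\le1$.

*Selecting too low a level.* If $x_{j^*}>2\eta$, then the highest level with $x_j>2\eta$ is unsaturated. At that level, $\mathbb EY_{j,i}\ge1-e^{-2\eta}\ge3\eta/2$. Applying (4) to the variables $Y_{j,i}/2$ gives
$$P(x_{j^*}>2\eta)\le e^{-\eta k'/24}\le e^{-k/(24b^2)}=O(\eta/k).\tag{9}$$
The last step uses $bk\le(k/b^2)^4$.

*Selecting too high a level.* If $j^*=j>T-H$, then level $j-1$ is saturated. Put $y_j=ex_{j-1}/\eta$. Since $\eta k'/2\ge2$, (4) bounds the probability of this event by $\min(1,y_j^2)$. By (5), $\kappa/x_j\le e\eta/y_j$. The $y_j$ form a geometric sequence with ratio $1/R$. Using (6) for the bottom level, we obtain
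$$\mathbb E\frac\kappa{x_{j^*}}\le\frac1{\lambda_{T-H}D}+e\eta\sum_j\min(y_j,1/y_j)\le\frac{\eta^2\delta\hat S}D+O(\eta).\tag{10}$$

*Combining the bounds.* The main columns are independent of $j^*$. Hence (8)–(10) give
$$\mathbb E\big[(\hat D/D-1)^2\mid\text{Morris counters}\big]\le\frac{2+O(\eta)+O(\eta^2)\,\delta\hat S/D}k.$$

We now remove the conditioning. By Theorem 1, $\mathbb E\Theta^4=O(1)$, and $|\Theta-1|\le2\gamma$ with probability at least $1-2\gamma$. The Cauchy–Schwarz inequality then gives $\|\Theta-1\|=O(\gamma^{1/4})=O(\eta/k)$. Also $\Theta^2\hat S/D=\Theta S/D\le2\Theta/d$. Therefore
$$\|\Theta\hat D/D-1\|\le\|\Theta(\hat D/D-1)\|+\|\Theta-1\|\le\sqrt{\frac{2+O(\eta)+O(\eta^2)\delta/d}k}+O(\eta/k).$$
Now apply (7). Failed sketches add at most $2\gamma d^2$ to the mean squared error. $\square$

**Theorem 3.** *Fix $\varepsilon\in(0,1)$ and let $\delta,\beta\to0$. With suitable parameters, SlidingTower with Rule II is consistent and satisfies (Tail) on all pairs with $d\ge\delta$. It uses at most*
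$$(1+o(1))\frac{L\ln(1/\beta)}{\phi(1+\varepsilon)}+O(\log\log N)\ \text{ bits}.$$

**Proof.** Fix $0<\xi<\varepsilon/3$, and take
$$b=\lceil\sqrt L\rceil,\qquad \gamma=\beta/4,\qquad K=\Big\lceil\frac{2\ln(1/\beta)}{\phi(1+\varepsilon-2\xi)}\Big\rceil.$$
Let $G$ be a standard normal variable.

Consider any sequence of tests along which $D/V\to\sigma^2<\infty$. Since $\lambda_jV\ge b\to\infty$, (3) shows that the unreduced counter difference, divided by $\sqrt{\lambda_jV}$, converges in law to $\sigma G$. Reduction modulo $q$ changes it with probability at most $4\lambda_jD/q^2=O(1/b)$. Thus $W_i$ converges in law to $\min(\sigma^2G^2,C)$.

Since $W_i$ is bounded, its exponential moments converge too. By compactness, the convergence is uniform over bounded ranges of $D/V$. We also use the identity
$$\mathbb Ee^{\theta(G^2/y-1)}=e^{-\phi(y)/2}\qquad\text{for }\theta=(y-1)/2,\ y>0.\tag{11}$$

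*Overestimation.* Fix $y>1$, so that $\theta>0$. By (11) and Markov's inequality, each $V\ge yD$ passes with probability at most $e^{-K(\phi(y)-o(1))/2}$.

Since $\mathbb EW_i\le D/V$, (4) also bounds this probability by $(eD/V)^{K/C}$. Sum this second bound over $V\ge y_0D$, for a sufficiently large constant $y_0$. Use the first bound for the $O(1)$ remaining values of $V$. This gives
$$P(\hat D\ge yD)\le e^{-K(\phi(y)-o(1))/2}.$$

*Underestimation.* Fix $0<y<1$, so that $\theta<0$. Let $V$ be the largest power of $1+\xi$ not exceeding $yD$. Then $V\ge(y-\xi)D$. By (6) and $d\ge\delta$, this test is available whenever $\hat S\le2S$ and $b$ is large. The probability that it does not pass is at most
$$\Big(\mathbb Ee^{\theta(\min(G^2/y,\,C)-1)}+o(1)\Big)^K.$$
By (11), the expectation tends to $e^{-\phi(y)/2}$ as $C\to\infty$.

*Conclusion.* Apply these bounds with $y=1+\varepsilon-\xi$ and $y=1-\varepsilon+2\xi$. In both cases $\phi(y)>\phi(1+\varepsilon-2\xi)$. For a sufficiently large constant $C$, both error probabilities are therefore $o(\beta)$.

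By Theorem 1, with probability at least $1-\beta/2$ neither sketch fails and $\Theta=1+o(1)$. Now (7) gives (Tail).

Taking $y=1\pm\xi$, and enlarging $C$ if needed, gives $P(|\hat d/d-1|>3\xi)\to0$. Finally, let $\xi\to0$ sufficiently slowly. This gives consistency, and Theorem 1 gives the memory bound. $\square$

## 5 Lower Bounds

We let $B$ drift away from $A$ along a Markov chain, so that estimating $d$ amounts to estimating the elapsed time. The first step is to bound how well one short message can reveal this time, summed over all scales.

### 5.1 A Divergence Inequality

**Theorem 4.** *Let $(X_t)_{t\ge0}$ be a stationary, irreducible, reversible continuous-time Markov chain on a finite set. Let $M$ be a function of $X_0$ with at most $2^m$ values, and let $P_t$ be the law of $(M,X_t)$. For every $z>0$,*
$$\int_0^\infty\mathrm{KL}(P_{zt}\,\|\,P_t)\,\frac{dt}t\le\phi(z)\,m\ln2.\tag{12}$$
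*Consequently, the Fisher information $F(t)$ of $P_t$ with respect to $t$ satisfies*
$$\int_0^\infty tF(t)\,dt\le m\ln2.\tag{13}$$

**Proof.** Let $\pi$ be the stationary law and $Q$ the generator. The Dirichlet form is
$$\mathcal E(f,f')=-\sum_x\pi(x)f(x)(Qf')(x)=\sum_{\{x,y\}}\pi(x)Q(x,y)(f(x)-f(y))(f'(x)-f'(y)).$$

Condition on a value of $M$ that has probability $p_0>0$. Let $f_t$ be the conditional density of $X_t$ with respect to $\pi$. Then $\partial_tf_t=Qf_t$, and $f_t>0$ for $t>0$. Put
$$I(t)=\mathcal E(f_t,\ln f_t)=-\frac d{dt}\sum_x\pi(x)f_t(x)\ln f_t(x).$$
Then $I\ge0$ and $\int_0^\infty I(t)\,dt\le\ln(1/p_0)$.

*Changing the clock.* Fix $t>0$. For $0<\tau\le t$, define
$$s=s(\tau)=\tau+(z-1)\tau^2/t,\qquad \psi=\ln(f_s/f_\tau),\qquad \Phi(\tau)=\sum_x\pi(x)f_s(x)\psi(x).$$
We have $s>0$ and $s(t)=zt$, so $\Phi(t)$ is the conditional divergence that we want to bound.

Each $f_\tau(x)$ is analytic in $\tau$ and not identically zero, and $s/\tau\to1$ as $\tau\to0$. Hence $\psi\to0$, and so $\Phi(0+)=0$. Differentiation gives
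$$\Phi'=-s'\,\mathcal E(f_s,\psi)+\mathcal E(e^\psi,f_\tau).$$

*One edge.* For an edge $\{x,y\}$, write $w=f_s(x)$, $w'=f_s(y)$, $r=\ln(w/w')$ and $v=\psi(y)-\psi(x)$. Apart from its weight $\pi(x)Q(x,y)$, the edge contributes
$$s'(w-w')v-\big[w(e^v-1)+w'(e^{-v}-1)\big]\tag{14}$$
to $\Phi'$. The bracket equals $2\sqrt{ww'}\,[\cosh(v+r/2)-\cosh(r/2)]$. If $r=0$, then (14) is at most 0.

Suppose $r\ne0$. The function $u\mapsto\cosh\sqrt u$ is convex on $[0,\infty)$, because its power series has non-negative coefficients. Its tangent at $u=r^2/4$ shows that the bracket is at least
$$2\sqrt{ww'}\,\frac{\sinh(r/2)}r\,(v^2+rv)=\frac{w-w'}r(v^2+rv).$$
This is the parabolic bound of stochastic thermodynamics [17, 18]. Since $(w-w')/r>0$, expression (14) is at most
$$\frac{w-w'}r\big[(s'-1)rv-v^2\big]\le\frac{(s'-1)^2}4(w-w')\,r.$$
Summing over the edges gives $\Phi'\le\frac14(s'-1)^2I(s)$.

*Summing over scales.* Integrate over $\tau=ut$ to get
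$$\frac{\Phi(t)}t\le\int_0^1(z-1)^2u^2\,I\big(tu(1+(z-1)u)\big)\,du.$$
By Tonelli's theorem, the integral of the right side over $t\in(0,\infty)$ is at most
$$\ln\frac1{p_0}\int_0^1\frac{(z-1)^2u}{1+(z-1)u}\,du=\phi(z)\ln\frac1{p_0}.$$
Averaging over $M$ proves (12), because the entropy of $M$ is at most $m\ln2$.

As $z\to1$, we have $\mathrm{KL}(P_{zt}\|P_t)/\phi(z)\to t^2F(t)$. Fatou's lemma now gives (13). $\square$

### 5.2 Optimal Memory Usage

Let $\delta\to0$, and put $c=(1+\varepsilon)/(1-\varepsilon)$. We consider two regimes.

- **(a)** The guarantee is (MSE), with $\varepsilon\to0$. Put $\Lambda=\varepsilon^{-2}$.
- **(b)** The guarantee is (Tail), with $\varepsilon\in(0,1)$ fixed and $\beta\to0$. Put $\Lambda=\ln(1/\beta)$.

**Theorem 5.** *Suppose an $m$-bit sketch meets the guarantee in either of the following settings.*

- *All scales: $N\ge\Lambda/\delta$, the sketch is static or streaming, and the guarantee holds whenever $d\ge\delta$.*
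- *One scale: $N\ge\Lambda/\delta^2$, the sketch is streaming, and the guarantee holds whenever $\delta\le d\le2c\delta$.*

*In regime (a), $m\ge(1-o(1))\Lambda L$. In regime (b),*
$$m\ge(1-o(1))\frac{\Lambda L}{\phi(1+\varepsilon)}\ \text{ for consistent estimators},\qquad m\ge(1-o(1))\frac{\Lambda L}{-\ln(1-\varepsilon^2)}\ \text{ for all estimators}.$$

**Proof.** *The instance.* Let $n=\lfloor\Lambda/(2\delta)\rfloor$. Encode $x\in\{0,1\}^n$ by the set $A_x=\{(i,x_i):i\le n\}$. Let $X_0$ be uniform, and flip each coordinate independently at rate 1. The fraction $\rho$ of coordinates in which $X_t$ differs from $X_0$ has law $\mathrm{Bin}(n,p)/n$, where $p=(1-e^{-2t})/2$.

Let $\omega$ contain all the randomness of the method, and let $M$ be the sketch of $A_{X_0}$. Theorem 4 applies for each $\omega$. By averaging, (12) and (13) hold for the law $P_t$ of $(\omega,M,X_t)$.

*A decoder for each scale.* Fix $u\in[L\delta,1/L]$ and put $\mathcal W=[u,1.5cu]$. We construct an estimate $\hat\rho\in\mathcal W$ from $(\omega,M,X_t)$.

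In the all-scales setting, let $n'=n$. The decoder sketches $A_{X_t}$ and runs the estimator.

In the one-scale setting, let $n'=\lfloor1.9nu/\delta\rfloor\ge n$. The decoder appends the same $n'-n$ new items to both streams before running the estimator. For the first stream it does this by continuing from the state $M$. The universe is large enough, since $n+n'\le\Lambda/\delta^2$.

In both settings, the resulting sets have distance $d=g(\rho n/n')$. If $\rho\in\mathcal W$ and $\delta$ is small, this distance lies in the range covered by the guarantee. Clip $\hat d$ to the interval $g(\mathcal Wn/n')$, and set $\hat\rho=(n'/n)g^{-1}(\hat d)$. By (1),
$$|\hat\rho/\rho-1|\le(1+1.5c/L)\,|\hat d/d-1|\qquad\text{whenever }\rho\in\mathcal W.\tag{15}$$

For $p$ of order $u$, we have $p=(1+o(1))t$ and $np=\Omega(L\Lambda)$. The range of $u$ has logarithmic length $(1-o(1))L\ln2$. All estimates below are uniform in $u$.

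*Regime (a).* Let $F_*(p)$ be the Fisher information with respect to $p$. Since $t\ge p$ and $dp/dt=1-2p$, (13) gives
$$\int_0^{1/2}p(1-2p)F_*(p)\,dp\le m\ln2.\tag{16}$$

Consider the block $p\in[1.1u,1.4u]$, whose logarithmic length is $l=\ln(14/11)$. On this block, $\|\rho-p\|\le p/\sqrt{np}=o(\varepsilon p)$. By Chebyshev's inequality, $P(\rho\notin\mathcal W)=o(\varepsilon^2)$. Also $\hat\rho=O(p)$ always. Together with (15), these facts give
$$\|\hat\rho-p\|\le\varepsilon'p,\qquad \varepsilon'=(1+o(1))\varepsilon.$$

Put $\mu(p)=\mathbb E\hat\rho$, which is a polynomial in $p$. Then $|\mu(p)/p-1|\le\varepsilon'$. The Cramér–Rao inequality gives $\mu'(p)^2\le F_*(p)\,\varepsilon'^2p^2$. Integrating by parts over the block,
$$\int\frac{\mu'}p\,dp=\Big[\frac\mu p\Big]+\int\frac\mu{p^2}\,dp=l+O(\varepsilon').$$
The Cauchy–Schwarz inequality now yields
$$\int pF_*\,dp\ge\frac1{\varepsilon'^2}\int\frac{\mu'^2}p\,dp\ge\frac{(l+O(\varepsilon'))^2}{\varepsilon'^2\,l}=(1-o(1))\,l\Lambda.$$
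There are $(1-o(1))L\ln2/l$ blocks with disjoint interiors, and $p=o(1)$ on all of them. Summing in (16) proves the claim.

*Regime (b).* Fix a small $\xi>0$. Put $z_\pm=1\pm(\varepsilon+3\xi)$ and $s=1.1z_+u$. The times $s/z_+$, $s$ and $s/z_-$ lie in $\mathcal W$, a constant factor away from its endpoints.

At each of these times $t$, a Chernoff bound gives $|\rho/p-1|\le L^{-1/3}$ except with probability $2e^{-\Omega(L^{1/3}\Lambda)}\le\beta$. By (15), it follows that $|\hat\rho/t-1|\le\varepsilon+o(1)$ except with probability $2\beta$. So the event $E=\{\hat\rho>(1-\xi)s\}$ satisfies
$$P_{s/z_+}(E)\le2\beta,\qquad P_{s/z_-}(E^c)\le2\beta.$$
The data processing inequality gives
$$\mathrm{KL}(P_s\|P_{s/z_+})\ge P_s(E)\ln\frac1{2\beta}-\ln2,\qquad \mathrm{KL}(P_s\|P_{s/z_-})\ge P_s(E^c)\ln\frac1{2\beta}-\ln2.$$

For a consistent estimator, $P_s(E)\to1$, as in Bahadur's classical argument [20]. Integrate the first inequality against $ds/s$ and apply (12). This gives $\phi(z_+)\,m\ge(1-o(1))\Lambda L$.

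For an arbitrary estimator, add the two inequalities before integrating. This gives $(\phi(z_+)+\phi(z_-))\,m\ge(1-o(1))\Lambda L$.

Finally, let $\xi\to0$, and note that $\phi(1+\varepsilon)+\phi(1-\varepsilon)=-\ln(1-\varepsilon^2)$. $\square$

**Corollary 6.** *In either setting of Theorem 5, suppose also that $\log\log N=o(\Lambda L)$. In regime (a), the least memory of a streaming sketch is*
$$(1+o(1))\,\varepsilon^{-2}\log_2(1/\delta).$$
*In regime (b), the least memory of a streaming sketch with a consistent estimator is*
$$(1+o(1))\,\frac{\ln(1/\beta)\log_2(1/\delta)}{\varepsilon-\ln(1+\varepsilon)}.$$

**Proof.** Theorem 5 gives both lower bounds. For (a), choose $b\to\infty$ with $b=o(L)$ and $b^3\le\varepsilon^{-2}$. Then apply Theorem 2 with $k=(2+O(1/b))\varepsilon^{-2}$. For (b), apply Theorem 3. $\square$

## 6 Evaluation

Our comparison is analytical. We have run no experiments, and the lower-order terms in Theorem 2 are significant at small memory budgets.

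**Equal accuracy.** The table lists the cost of relative error $\varepsilon$ in $d$.

| Method | Distances covered | Memory |
|---|---|---|
| MaxLogHash [1], ignoring bias | $d\ge\delta$ | about $1.39\,\varepsilon^{-2}\delta^{-1}\log_2\log_2N$ bits |
| HyperMinHash [6], SetSketch [7] | $d\ge\delta$ | order $\varepsilon^{-2}\delta^{-1}$ registers |
| Linear sketches [9, 10] | all | $O(\varepsilon^{-2}\log N)$ bits |
| Bachrach–Porat [8], constant confidence | $d=\Theta(\delta)$ | $O(\varepsilon^{-2}L)$ bits |
| SlidingTower | $d\ge\delta$ | $(1+o(1))\varepsilon^{-2}L+O(\log\log N)$ bits |
| Any streaming sketch (Theorem 5) | even $d=\Theta(\delta)$ alone | at least $(1-o(1))\varepsilon^{-2}L$ bits |

**Equal memory.** Take $\delta=(\log_2N)^{-2}$, let $k,N\to\infty$, and let $b$ grow slowly. SlidingTower then uses $(1+o(1))k\log_2\log_2N$ bits, as MaxLogHash does. The ratio of (2) to our error bound is asymptotically
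$$\frac{J+0.3864}{2\max(1-J,\delta)}.$$
This is about 3 at $J=0.8$, 6.4 at $J=0.9$, and 69 at $J=0.99$.

**All similarities.** Take $b=16$ and $\delta=1/2$. Theorem 2 then gives mean squared error $O((1-J)/k)$ for every $J$, bias included. The memory is $O(k+\log\log N)$ bits, compared with $\Theta(k\log\log N)$ for MaxLogHash.

## 7 Related Work

**Similarity sketches.** Using cancellation to estimate high similarities is the idea behind Odd Sketch [5] and the fingerprints of Bachrach and Porat [8]. The latter is the closest earlier upper bound. It combines sampling with an $F_2$ sketch. Given $J\ge t$, it estimates $J$ within a factor $1\pm\alpha$ from $O(\ln(1/\beta)(1-t)^2\alpha^{-2}\log\frac1{1-t})$ bits. Our table entry takes $1-t=\Theta(\delta)$ and $\alpha=\varepsilon\delta$. Corollary 6 shows that a streaming sketch needs this logarithm, and that the same memory suffices for all larger distances at once.

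**Norm and cardinality sketches.** The components of SlidingTower are known. The Poisson tower is from [11], modular counters at many rates appear in [10], and the cosine estimator is from [12]. Selecting a level by a rough estimate, and storing registers relative to a moving offset, appear in [13]. Our contribution to the upper bound is to space the levels by almost the square of the modulus and to keep a window tied to the set size. This combination attains the optimal constant. Lower bounds for norm estimation that add up over scales are known up to constant factors [12, 21, 22].

**Sharp information bounds.** Pettie and Wang [15] compare entropy with Fisher information to obtain exact constants for a class of cardinality sketches. Hadar et al. [16] find the exact communication cost of estimating a correlation to additive error. They also give local bounds at a single high correlation, and our hard instance uses the same correlated bits.

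The edge inequality in Theorem 4 comes from [17, 18]. Bounding the response to a change of speed by entropy production also occurs in thermodynamic uncertainty relations [19]. We have not seen the scale-integrated inequality (12), or the quadratic clock change that yields its constant, in the published literature.

## 8 Conclusions and Future Work

For duplicate-free streams with ideal hashing, each halving of the smallest Jaccard distance of interest costs asymptotically $\varepsilon^{-2}$ bits. SlidingTower attains this cost, and no sketch improves on it. SlidingTower also attains the best failure exponent among consistent estimators.

Two constants remain open. For (Tail) without consistency, our bounds differ by a factor that tends to 2 as $\varepsilon\to0$. We also do not know the exact constant when $\delta$ is fixed.
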